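\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\sfd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Tht}{\widetilde{\Theta}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\Euc}{\mathrm{Euc}}
\newcommand{\SD}{\textup{Slow-DiskANN}}
\newcommand{\PivotNav}{\mathrm{PivotNav}}
\newcommand{\Explore}{\mathrm{Explore}}

\title{Sparse Navigable Graphs Beyond $\alpha=1$:\\
Exact Exponents for DiskANN and for Subquadratic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

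\begin{abstract}
A directed graph on an $n$-point metric is $\alpha$-navigable if for all $s\ne t$, some out-neighbor $u$ of $s$ has $\sfd(u,t)<\sfd(s,t)/\alpha$. Khanna, Padaki, and Waingarten~\cite{KPW26} found two barriers to building sparse graphs of this kind. DiskANN with slow preprocessing can miss the optimum by a factor $\widetilde\Omega(n)$, and every algorithm that reads $o(n^2)$ distances can miss it by a factor $\Omega(n)$. Both proofs take $\alpha=1$, whereas the approximation guarantee for greedy search needs $\alpha>1$. We ask what remains of the two barriers for a fixed $\alpha>1$, and we determine the exact exponents.

For maximum out-degree, both barriers fall. The approximation ratio of DiskANN is $\Theta(n^{1-1/\lceil\log_\alpha(2\alpha)\rceil})$. The best ratio achievable with $o(n^2)$ distance queries is $\Tht(n^{1-1/\lceil\log_\alpha(\alpha+1)\rceil})$, which equals $\Tht(\sqrt n)$ exactly when $\alpha$ is at least the golden ratio. For average degree, both barriers stand, up to a logarithmic factor, if and only if $\alpha\le2$, and we find both exponents for every $\alpha>2$. We also find the maximum-degree ratio of DiskANN on Euclidean inputs; at $\alpha=1.2$ it is $\Theta(n^{2/3})$.

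Finally, if the optimal maximum degree is $k$, we build an $\alpha$-navigable graph of degree $\Ot(k^2)$ in deterministic time $\Ot(n\cdot k^{O(1)})$, and we show that degree $o(k^2)$ cannot be guaranteed without $\Omega(n^2)$ queries.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the cost of building graphs for nearest neighbor search. A graph-based index such as DiskANN~\cite{SDSKK19} stores a directed graph on the dataset $P$. It answers a query by repeatedly moving to the out-neighbor nearest to the query. The number of edges determines the space, and the out-degrees determine the cost of a step. Accuracy comes from the following property, isolated by Indyk and Xu~\cite{IX23}.

\begin{definition}[$\alpha$-Navigability]\label{def:nav}
Let $(P,\sfd)$ be a finite metric space and $\alpha\ge1$. A point $u$ \emph{covers $t$ for $s$} if $\sfd(u,t)<\sfd(s,t)/\alpha$. A directed graph on $P$ is \emph{$\alpha$-navigable} if for all distinct $s,t\in P$, some out-neighbor of $s$ covers $t$ for $s$.
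\end{definition}

When $\alpha>1$, greedy search on such a graph converges geometrically to an $(\frac{\alpha+1}{\alpha-1}+\eps)$-approximate nearest neighbor of any query~\cite{IX23}. At $\alpha=1$ this guarantee is void.

\paragraph{Approximating the Sparsest Navigable Graph~\cite{KPW26,CDF26a}.}
Khanna, Padaki, and Waingarten, and independently Conway et al., treated the sparsity of the graph as an optimization problem. They related it to Set Cover and concluded that the best polynomial-time approximation ratio is $\Theta(\log n)$ unless $\mathrm{P}=\mathrm{NP}$. Later work gave improved bicriteria algorithms~\cite{CZ26a,CDF26b}. The state of the art is due to Chen and Zhang~\cite{CZ26b}, who obtain an $O(\log n)$-approximation in $\Ot(n^2)$ time for every $\alpha\ge1$.

\paragraph{Two Barriers at $\alpha=1$.}
Two negative results of~\cite{KPW26} frame this line of work. The first says that \SD, the idealized form of the pruning rule used in practice, can be a factor $\Omega(n/\log n)$ from optimal. This is almost as bad as returning the complete graph. The second says that any $o(n)$-approximation needs $\Omega(n^2)$ distance queries, even when the optimal graph has maximum degree $3$. It is the reason why quadratic time is regarded as the natural limit in general metrics.

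Both results are proved for $\alpha=1$. For any fixed $\alpha>1$, the two hard instances (a binary tree on the sphere and a perturbed path) require $\Omega(n^2)$ edges. The complete graph is then a constant-factor approximation on them.

\paragraph{Motivating Questions and Contributions.}
One might expect that adjusting the instances would restore the bounds. We therefore fix $\alpha>1$ and ask:
\begin{itemize}
\item How far from the sparsest $\alpha$-navigable graph can \SD{} be?
\item How close to it can an algorithm get while reading a vanishing fraction of the distances?
\end{itemize}
We determine the polynomial order of both answers, for every $\alpha>1$ and for both standard measures of sparsity. The exponents are step functions of $\alpha$. They also separate maximum degree from average degree, two objectives that obey the same bounds throughout~\cite{KPW26}.

\subsection{Overview of Results}

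Table~\ref{tab:main} lists the exponents. Each is established by an upper bound and a matching lower bound.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Algorithm & Objective & Ratio is $n^{1-1/j}$, where $j$ is & Ratio is $\sqrt n$ iff\\
\midrule
\SD & max & $\lceil\log_\alpha(2\alpha)\rceil$ & $\alpha\ge2$\\
\SD, Euclidean & max & $2+\lfloor\log_\alpha\sqrt2\rfloor$ & $\alpha>\sqrt2$\\
\SD & average & $\lceil\log_{\alpha/2}\alpha\rceil$ & $\alpha\ge4$\\
\midrule
Best with $o(n^2)$ queries & max & $\lceil\log_\alpha(\alpha+1)\rceil$ & $\alpha\ge(1+\sqrt5)/2$\\
Best with $o(n^2)$ queries & average & $1+\lceil\log_{\alpha/2}\min\{1+\frac2\alpha,\frac{\alpha+1}2\}\rceil$ & $\alpha\ge1+\sqrt5$\\
\bottomrule
\end{tabular}
\caption{Worst-case approximation ratios for fixed $\alpha>1$. The first three rows are tight up to constants, and the last two up to polylogarithmic factors. The average-degree formulas apply to $\alpha>2$. For $\alpha\le2$, both average-degree ratios are $\Tht(n)$.}
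\label{tab:main}
\end{table}

\paragraph{The Approximation Ratio of \SD{} (Theorem~\ref{thm:diskann}).}
Our upper bounds come from one packing lemma. If the optimal maximum degree is $k$, then the out-neighbors of the center of a ball split it into $k+1$ balls whose radius is smaller by a factor $\alpha$. If only the average degree is small, the center may have huge degree, and we must split the ball from a typical member instead. This doubles the radius first, so the gain per step is $\alpha/2$. That is the source of the transition at $\alpha=2$. One family of metrics, defined on the nodes of a tree, shows that neither rate can be improved.

\paragraph{The Threshold for Subquadratic Algorithms (Theorem~\ref{thm:query}).}
Our algorithm connects every point to a set of pivots, and uses the triangle inequality to certify most navigability constraints without querying them. A constraint can be certified from the pivot of either endpoint. Using the endpoint that is closer to its own pivot gives the optimal exponent, and the same algorithm is optimal for both objectives. Its exponent is never worse than that of \SD, which reads every distance, and is sometimes better. The lower bounds also show that the running time of~\cite{CZ26b} is near-optimal for each fixed $\alpha>1$.

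\paragraph{Near-Linear Time for Sparse Instances (Theorem~\ref{thm:square}).}
When $k$ is small, the price of not reading the whole metric is a squaring of the degree. We obtain degree $\Ot(k^2)$ in time $\Ot(n\cdot k^{O(1)})$, with no dependence on the aspect ratio, and we prove that $o(n^2)$ queries cannot guarantee degree $o(k^2)$. For polylogarithmic $k$, this is a polylogarithmic approximation in $\Ot(n)$ time. The same task needs $\Omega(n^2)$ time at $\alpha=1$.

\paragraph{Closest Earlier Work.}
Chen and Zhang~\cite[Section~1.2]{CZ26a} observed that each degree produced by the pruning rule of \SD{} is at most the corresponding degree in any $2\alpha$-navigable graph. We use their separation argument, and the upper bound in the first row of Table~\ref{tab:main} is a short step from it. Our pivots are the centers of Thorup and Zwick~\cite{TZ01}. They were applied to navigable graphs in~\cite{CZ26b}, where they limit how many uncovered targets one edge can cover and are computed from the full distance matrix. What is new in our algorithm is the rule for deciding which distances to query, and its analysis. The device of hiding one shortened pair comes from~\cite{KPW26}.

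For $\alpha>1$, maximum degree $k$ forces doubling dimension $O(\log k)$. The algorithm of Theorem~\ref{thm:square} is thus related to net constructions in doubling metrics~\cite{KL04,HM06} and to search graphs for such metrics~\cite{LT25,HRR25,GHSV26}, although our proof is direct. Avi and Musco~\cite{AM26} obtain near-linear time at $\alpha=1$ by giving up a fraction of the constraints. Our graphs satisfy all of them.

\subsection{Organization of the Paper}

Notation is fixed in Section~\ref{sec:prelims}. Section~\ref{sec:tools} contains the packing lemma and the tree metric, which are used throughout. Sections~\ref{sec:diskann}, \ref{sec:query} and~\ref{sec:square} prove Theorems~\ref{thm:diskann}, \ref{thm:query} and~\ref{thm:square}, respectively. One sampling argument is left to Appendix~\ref{app:pivots}.

\section{Preliminaries}\label{sec:prelims}

\subsection{The Sparsest Navigable Graph Problem}

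Throughout, $\alpha>1$ is fixed, and hidden constants may depend on it. An algorithm accesses the $n$-point metric $(P,\sfd)$ through unit-cost distance queries.

For $s\in P$, fix a smallest set $N(s)$ such that every $t\neq s$ is covered for $s$ by a point of $N(s)$. Write
\[
N[s]=N(s)\cup\{s\},\qquad k_s=|N(s)|,\qquad k=\max_s k_s,\qquad M=\sum_s k_s .
\]
Different sources choose their out-neighbors independently. Hence $k$ is the optimal maximum out-degree and $M$ is the optimal number of edges. An $\alpha$-navigable graph is a $C$-approximation under the \emph{max-degree} objective if its out-degrees are at most $Ck$, and under the \emph{average-degree} objective if it has at most $CM$ edges. Self-loops cover nothing, and we discard them without comment.

For $K\ge1$, call $s$ \emph{$K$-light} if $k_s\le K$. At most $M/K$ points are not $K$-light.

\begin{definition}[The Exponents]\label{def:exp}
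Let
\[
a_{\max}=\lceil\log_\alpha(2\alpha)\rceil,\qquad
a_{\Euc}=2+\lfloor\log_\alpha\sqrt2\rfloor,\qquad
q_{\max}=\lceil\log_\alpha(\alpha+1)\rceil .
\]
For $\alpha\le2$ let $a_{\avg}=q_{\avg}=\infty$. For $\alpha>2$ let
\[
a_{\avg}=\lceil\log_{\alpha/2}\alpha\rceil,\qquad
q_{\avg}=1+\left\lceil\log_{\alpha/2}\min\left\{1+\frac2\alpha,\ \frac{\alpha+1}2\right\}\right\rceil .
\]
All five numbers are at least $2$.
\end{definition}

\subsection{Two Facts for Building Metrics}

\begin{claim}[Gluing]\label{claim:glue}
Take a disjoint union of metric spaces, called \emph{parts}, and assign a positive \emph{cross distance} to each unordered pair of points in different parts. The result is a metric if the largest cross distance is at most twice the smallest, and
\[
|\sfd(x,y)-\sfd(x',y)|\le\sfd(x,x')\le\sfd(x,y)+\sfd(x',y)
\]
whenever $x,x'$ lie in one part and $y$ in another.
\end{claim}
\begin{proof}
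The first condition handles triangles that meet three parts. The second handles triangles that meet two.
\end{proof}

\begin{claim}\label{claim:line}
A set of at most $n$ equally spaced points on a line has an $\alpha$-navigable graph of out-degree $O(\log n)$.
\end{claim}
\begin{proof}
Assume unit spacing and let $\xi=1+1/\alpha$. Join each point to the points at offsets $\pm\lceil\xi^i\rceil$, $i\ge0$. A target at integer offset $x\in[\xi^i,\xi^{i+1})$ satisfies $0\le x-\lceil\xi^i\rceil<\xi^i/\alpha\le x/\alpha$. Negative offsets are symmetric.
\end{proof}

\section{A Packing Lemma and a Matching Tree Metric}\label{sec:tools}

\subsection{Sparse Navigability Limits Packings}

We need a notion of packing in which each point has its own radius.

\begin{definition}[Thin Sets]
Let $X\subseteq P$ and $w\colon X\to(0,\infty)$. The pair $(X,w)$ is \emph{$m$-thin} if for every $u\in P$, at most $m$ points $t\in X$ satisfy $\sfd(u,t)<w(t)$.
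\end{definition}

For example, if $\sfd(t,t')\ge w(t)+w(t')$ for all distinct $t,t'\in X$, then $(X,w)$ is $1$-thin.

\begin{lemma}[Packing]\label{lem:pack}
Let $(X,w)$ be $m$-thin, let $x\in P$, and let $i\ge0$ be an integer. For $\lambda>0$, put
\[
Y=\{t\in X\setminus\{x\}:\sfd(x,t)\le\lambda\, w(t)\}.
\]
\begin{enumerate}
\item[(i)] If $\lambda\le\alpha^{i+1}$, then $|Y|\le m\,k_x(k+1)^i$.
\item[(ii)] If $\lambda\le\alpha(\alpha/2)^i$, then $Y$ contains at most $m\,k_x(K+1)^i$ points that are $K$-light.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $A\subseteq X$ \emph{$\theta$-centered} if some $v\in P$ has $\sfd(v,t)<\theta w(t)$ for all $t\in A$. If $\theta\le1$, such a set has at most $m$ points. Assign each $t\in Y$ to a point of $N(x)$ that covers it for $x$. This splits $Y$ into at most $k_x$ sets that are $(\lambda/\alpha)$-centered. We refine these sets using the following consequence of the definition of $N[v]$:
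\begin{equation}\label{eq:step}
\text{if }\sfd(v,t)<r,\text{ then some }u\in N[v]\text{ has }\sfd(u,t)<r/\alpha .
\end{equation}

For (i), apply~\eqref{eq:step} at the center $v$ of a $\theta$-centered set. This splits the set into at most $k+1$ sets that are $(\theta/\alpha)$-centered. After $i$ rounds there are at most $k_x(k+1)^i$ sets, and each is $(\lambda/\alpha^{i+1})$-centered.

For (ii), keep only the $K$-light points. Given a nonempty $\theta$-centered set $A$, let $t_0\in A$ minimize $w$. Every $t\in A$ has $\sfd(t_0,t)<\theta w(t_0)+\theta w(t)\le2\theta w(t)$. Since $t_0$ is $K$-light, applying~\eqref{eq:step} at $t_0$ splits $A$ into at most $K+1$ sets that are $(2\theta/\alpha)$-centered. After $i$ rounds there are at most $k_x(K+1)^i$ sets, each with parameter $(\lambda/\alpha)(2/\alpha)^i\le1$.
\end{proof}

\subsection{The Tree Metric}

The next construction realizes both rates, $\alpha$ and $\alpha/2$. Every node counts as its own ancestor and its own descendant.

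\begin{definition}[The Metric $T(B,h,c)$]\label{def:tree}
Let $B\ge2$ and $h\ge0$ be integers, and let $c>1$. Take the complete $B$-ary tree with $B^{h+1}$ leaves. Number its internal levels from $0$ (the parents of leaves) to $h$ (the root). Put $r(v)=c^\ell$ for a node $v$ on level $\ell$, and $r(v)=0$ for a leaf. For distinct nodes $x,y$ with lowest common ancestor $v$, define
\[
\sfd_T(x,y)=\begin{cases} r(v)&\text{if }v\in\{x,y\},\\ 2r(v)&\text{otherwise.}\end{cases}
\]
Let $A(x)$ consist of the ancestors of $x$ and their children, so that $|A(x)|\le(h+1)B+1$.
\end{definition}

The nonzero distances lie in $[1,2c^h]$, and distinct leaves are at distance at least $2$. Every descendant of a node $u$ is within $r(u)$ of $u$.

\begin{lemma}\label{lem:tree}
The function $\sfd_T$ is a metric. If $c>\alpha$, it has an $\alpha$-navigable graph of maximum degree $O((h+1)B)$. If $c>\alpha/2$, it has one of average degree $O((h+1)B)$.
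\end{lemma}

\begin{proof}
Let $x,y,z$ be distinct, and let $v$ be the lowest common ancestor of $x$ and $y$. We check that $\sfd_T(x,y)\le\sfd_T(x,z)+\sfd_T(z,y)$. If $z$ is not a proper descendant of $v$, both terms on the right are at least $r(v)$. Suppose that $z$ is a proper descendant of $v$. If $v\in\{x,y\}$, one term equals $r(v)=\sfd_T(x,y)$. Otherwise $z$ lies below a different child of $v$ than at least one of $x,y$, and that term equals $2r(v)$.

Now join each $x$ to $A(x)$. Ancestors of $x$ are reached directly. For any other target $t$, let $v$ be the lowest common ancestor of $x$ and $t$, and let $u\in A(x)$ be the child of $v$ that is an ancestor of $t$. Then $\sfd_T(u,t)\le r(u)\le r(v)/c$. If $c>\alpha$, then $u$ covers $t$ for $x$, because $\sfd_T(x,t)\ge r(v)$.

If $c>\alpha/2$, then $u$ still covers $t$ whenever $v\ne x$, because then $\sfd_T(x,t)=2r(v)$. The remaining targets are descendants of $x$, and we join $x$ to all of them. Each node has at most $h+1$ proper ancestors, so this adds at most $h+1$ to the average degree.
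\end{proof}

\section{The Approximation Ratio of Slow-DiskANN}\label{sec:diskann}

For each source $s$, \SD~\cite{SDSKK19,IX23} scans $P\setminus\{s\}$ in nondecreasing order of distance from $s$. It selects the current point as an out-neighbor unless a previously selected point covers it for $s$. The following bounds hold under any rule for breaking ties.

\begin{theorem}\label{thm:diskann}
Fix $\alpha>1$. Over inputs with at most $n$ points, the worst-case approximation ratio of \SD{} is as follows.
\begin{itemize}
\item Under the max-degree objective, it is $\Theta(n^{1-1/a_{\max}})$ on general metrics and $\Theta(n^{1-1/a_{\Euc}})$ on Euclidean point sets of unrestricted dimension.
\item Under the average-degree objective on general metrics, it is $\Theta(n^{1-1/a_{\avg}})$ if $\alpha>2$. It lies between $\Omega(n/\log n)$ and $n$ if $\alpha\le2$.
\end{itemize}
\end{theorem}

\subsection{Upper Bounds}

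Let $X_s$ be the set selected for $s$. Of any two selected points, the later one is at least as far from $s$ and is not covered by the earlier one. Hence
\begin{equation}\label{eq:sep}
\sfd(t,t')\ge\max\{\sfd(s,t),\sfd(s,t')\}/\alpha\qquad\text{for distinct }t,t'\in X_s .
\end{equation}

\begin{lemma}\label{lem:diskann-ub}
In every metric, $|X_s|\le k_s(k+1)^{a_{\max}-1}$. If $\alpha>2$, then $|X_s|\le k_s(K+1)^{a_{\avg}-1}+M/K$ for every $K\ge1$. In Euclidean space, $|X_s|=O(k_s(k+1)^{a_{\Euc}-1})$.
\end{lemma}

\begin{proof}
Let $w(t)=\sfd(s,t)/(2\alpha)$. By~\eqref{eq:sep}, the pair $(X_s,w)$ is $1$-thin. Apply Lemma~\ref{lem:pack} with $x=s$ and $\lambda=2\alpha$, so that $Y=X_s$. The first two bounds follow, since $2\alpha\le\alpha^{a_{\max}}$ and, for $\alpha>2$, also $2\alpha\le\alpha(\alpha/2)^{a_{\avg}-1}$.

In Euclidean space, let $\theta=\alpha^{1-a_{\Euc}}$, so that $\theta^2<1/2$. Use the radii $w(t)=\theta\,\sfd(s,t)/\alpha$. Suppose that $J\geq1$ distinct points $t_1,\dots,t_J\in X_s$ satisfy $\|u-t_i\|<w(t_i)$ for some $u$. Put $Z=\sum_i\sfd(s,t_i)^2/\alpha^2$. By~\eqref{eq:sep},
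\[
\frac{J-1}2\,Z\le\sum_{i<j}\|t_i-t_j\|^2
=J\sum_i\|t_i-u\|^2-\Big\|\sum_i(t_i-u)\Big\|^2<J\theta^2Z .
\]
So $J<1/(1-2\theta^2)$, and $(X_s,w)$ is $O(1)$-thin. Apply Lemma~\ref{lem:pack}(i) with $\lambda=\alpha/\theta=\alpha^{a_{\Euc}}$.
\end{proof}

\subsection{Lower Bound in General Metrics}

\begin{lemma}\label{lem:diskann-lb}
Suppose $c^h<2$. There is a metric on $n=\Theta(B^{h+2})$ points on which \SD{} creates $\Omega(n^2)$ edges. It has $k=O((h+1)B)$ if $c>\alpha$, and $M=O((h+1)Bn)$ if $c>\alpha/2$.
\end{lemma}

\begin{proof}
Choose $L$ with $\alpha c^h<L<2\alpha$. The parts are $B$ copies of $T(B,h,c)$ and a set $S$ of $B^{h+2}$ equally spaced points on a segment of length less than $1$. The cross distance is $L$ between a point of $S$ and a leaf, and $L+1$ for all other pairs. Claim~\ref{claim:glue} applies. Indeed, cross distances differ by at most $1$, nonzero distances in a tree lie in $[1,2L]$, and all points of $S$ have the same cross distances.

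Use Lemma~\ref{lem:tree} and Claim~\ref{claim:line} inside the parts. In addition, join every point to the $B$ roots and to one fixed point of $S$. Each target is within $c^h<L/\alpha$ of one of these $B+1$ points, so all cross pairs are covered. Since $\log n=O((h+1)B)$, this gives the bounds on $k$ and $M$.

From a source $s\in S$, \SD{} scans the rest of $S$, then the leaves, and then the internal nodes. A leaf $t$ is not covered by any $s'\in S$, because $\sfd(s',t)=\sfd(s,t)$. It is not covered by another leaf $t'$, because $\sfd(t',t)\ge2>L/\alpha$. Thus each $s\in S$ selects all $B^{h+2}$ leaves.
\end{proof}

\subsection{Lower Bound in Euclidean Space}

In the Euclidean version of the tree, the internal nodes are closer to the source than the leaves are, so \SD{} would select the useful ones. We prevent this with decoys that cover every internal node and no leaf.

\begin{lemma}\label{lem:euclid-lb}
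Let $h=a_{\Euc}-2$. For every sufficiently large $B$, there is a Euclidean set of $n=\Theta(B^{h+2})$ points with $k=O(B)$ on which \SD{} creates a vertex of out-degree $\Omega(n)$.
\end{lemma}

\begin{proof}
Assume $B/(B-1)\le\alpha^2$. Since $\alpha^{2h}\le2$, we can choose $c>\alpha^2$ such that
\begin{equation}\label{eq:c}
c^{h+1}/\alpha^2<2B/(B-1).
\end{equation}
Take the tree underlying $T(B,h+1,c)$, with its labels $r(\cdot)$, and call its root $s$. It has $B^{h+2}$ leaves.

\emph{The point set.} Give the internal nodes mutually orthogonal subspaces. In the subspace of $v$, choose one unit vector $z_u$ for each child $u$ of $v$, with pairwise inner products $-1/(B-1)$. Place $s$ at the origin, and place each child $u$ of $v$ at $v+\sqrt{r(v)-r(u)}\,z_u$. Then:
\begin{enumerate}
\item[(a)] If $t$ is a descendant of $v$, then $\|v-t\|^2=r(v)-r(t)$.
\item[(b)] If $x,t$ descend from different children of $v$, then $\langle x-v,t-v\rangle<0$. In particular $\|x-t\|\ge\|v-t\|$.
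\end{enumerate}
For each child $u$ of $s$, add a \emph{decoy} $u'$ on the segment from $s$ to $u$, with $\|u-u'\|^2=r(s)/\alpha^2-r(u)$. This value lies strictly between $0$ and $\|u\|^2$. If $t$ is a descendant of $u$, then $t-u$ is orthogonal to $u$, so
\begin{equation}\label{eq:decoy}
\|u'-t\|^2=\|u'-u\|^2+\|u-t\|^2=r(s)/\alpha^2-r(t).
\end{equation}

\emph{A sparse graph.} Let $u$ be a child of any node $v$, and let $t$ be a descendant of $u$. By (a) and $r(u)<r(v)/\alpha^2$, we have $\|u-t\|<\|v-t\|/\alpha$. So $u$ covers $t$ for every source that is at least as far from $t$ as $v$ is. By (b), the set $A(x)$ therefore covers all other tree nodes for a tree node $x$.

Likewise, $A(u)$ covers all tree nodes for a decoy $u'$. It contains $s$ and $u$. A proper descendant $t$ of $u$ has $\|u'-t\|\ge\|u-t\|$ by~\eqref{eq:decoy}. Every remaining node $t$ has $\langle u',t\rangle<0$, and hence $\|u'-t\|\ge\|s-t\|$. Joining every point to all $B$ decoys completes an $\alpha$-navigable graph of degree $O(B)$.

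\emph{The run from $s$.} The decoys are the points nearest to $s$. They have negative pairwise inner products, so none covers another and all are selected. By (a) and~\eqref{eq:decoy}, the decoy $u'$ covers a descendant $t$ of $u$ if and only if
\[
r(s)/\alpha^2-r(t)<(r(s)-r(t))/\alpha^2 ,
\]
that is, if and only if $t$ is internal. It covers no other tree node. Hence no internal node is selected, and no leaf is covered by a decoy. Two sibling leaves have squared distance $2B/(B-1)$. By (a) and (b), any other two leaves have squared distance at least $2c\ge2B/(B-1)$. By~\eqref{eq:c}, no leaf covers another, so all leaves are selected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diskann}]
Let $a$ be the relevant exponent. Under the max-degree objective, Lemma~\ref{lem:diskann-ub} and $|X_s|<n$ bound the ratio by $O(\min\{k^{a-1},n/k\})=O(n^{1-1/a})$. Under the average-degree objective with $\alpha>2$, sum the second bound of that lemma over $s$ and take $K=n^{1/a}$. The ratio is at most $(K+1)^{a-1}+n/K=O(n^{1-1/a})$. For $\alpha\le2$, the bound $n$ is trivial.

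For the lower bounds in general metrics with $a<\infty$, let $b=\alpha$ for max-degree and $b=\alpha/2$ for average degree. Put $h=a-2$. The definition of $a$ gives $b^h<2$, so some $c>b$ has $c^h<2$. Lemma~\ref{lem:diskann-lb} gives ratio $\Omega(n/B)=\Omega(n^{1-1/a})$. Lemma~\ref{lem:euclid-lb} does the same in Euclidean space. For average degree with $\alpha\le2$, use Lemma~\ref{lem:diskann-lb} with $B=2$, growing $h$, and $c=(4/3)^{1/h}>\alpha/2$. This gives ratio $\Omega(n/\log n)$. In each family, consecutive sizes differ by a bounded factor, so the bounds hold for all large $n$.
\end{proof}

\section{The Approximation Threshold for $o(n^2)$ Queries}\label{sec:query}

We now allow any algorithm, but limit the number of distances that it reads.

\begin{theorem}\label{thm:query}
Fix $\alpha>1$. Let $q=q_{\max}$ for the max-degree objective and $q=q_{\avg}$ for the average-degree objective.
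\begin{itemize}
\item Suppose $q<\infty$. For every $g\in[1,n]$, there is a randomized polynomial-time algorithm that makes $O(n^2\log^3n/g)$ queries and always returns an $\alpha$-navigable graph. With high probability, this graph is an $O(g^2\,n^{1-1/q}\log n)$-approximation.
\item There is $\eta>0$ such that, for infinitely many $n$, no algorithm making at most $\eta n^2$ queries returns an $\eta n^{1-1/q}$-approximation with probability at least $2/3$ on every $n$-point metric. If $q=\infty$, this holds with ratio $\eta n/\log n$.
\end{itemize}
\end{theorem}

The choice $g=\log^4n$ gives ratio $\Ot(n^{1-1/q})$ with $o(n^2)$ queries. The choice $g=n^\delta$ gives $\Ot(n^{2-\delta})$ queries and adds $2\delta$ to the exponent of the ratio.

\subsection{Certifying Constraints through Pivots}

\paragraph{Algorithm Overview.}
For a nonempty set $R\subseteq P$ of pivots, let $p(t)$ be a pivot nearest to $t$, and let $\rho(t)=\sfd(t,p(t))$. Once $s$ is joined to all pivots, it needs a further edge toward $t$ only if $\sfd(s,t)\le\alpha\rho(t)$. Our task is to find all such pairs with few queries. We choose $R$ so that $(P\setminus R,\rho)$ is thin. The packing lemma then bounds both the number of further edges and the number of pairs that the triangle inequality fails to rule out.

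The following lemma is the center selection of Thorup and Zwick~\cite[Theorem~3.1]{TZ01}, with exact counts replaced by estimates.

\begin{lemma}\label{lem:pivots}
For an integer $m\in[1,n]$, one can find in $O((n^2/m)\log^2n)$ time a nonempty set $R$ of $O((n/m)\log n)$ pivots such that $(P\setminus R,\rho)$ is $m$-thin with probability $1-O(n^{-2})$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pivots}.
\end{proof}

\begin{definition}[Suspicious Pairs]
An ordered pair $(x,y)$ of distinct points of $P\setminus R$ is \emph{suspicious} if
\[
\rho(x)\le\rho(y)\qquad\text{and}\qquad\sfd(p(x),y)\le(\alpha+1)\rho(y).
\]
\end{definition}

The distances between $R$ and $P$ determine which pairs are suspicious.

\begin{algorithm}[H]
\caption{$\PivotNav(m)$}
Choose $R$ by Lemma~\ref{lem:pivots}, and query all distances between $R$ and $P$\;
Query $\sfd(x,y)$ for every suspicious pair $(x,y)$\;
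\ForEach{$s\in P$}{
 Join $s$ to every pivot\;
 Join $s$ to every $t\notin R$ for which $\sfd(s,t)$ was queried and is at most $\alpha\rho(t)$\;
}
\end{algorithm}

\begin{lemma}\label{lem:pivot-correct}
$\PivotNav(m)$ always returns an $\alpha$-navigable graph. If $(P\setminus R,\rho)$ is $m$-thin, then each $s$ has out-degree at most $|R|+mk_s$.
\end{lemma}

\begin{proof}
Let $s\neq t$. If $\sfd(s,t)>\alpha\rho(t)$, then $p(t)$ covers $t$ for $s$. Otherwise $t\notin R$, and it suffices to show that $\sfd(s,t)$ was queried. This is clear if $s\in R$. If $s\notin R$, write $\{s,t\}=\{x,y\}$ with $\rho(x)\le\rho(y)$. Then
\[
\sfd(p(x),y)\le\rho(x)+\sfd(s,t)\le\rho(x)+\alpha\rho(t)\le(\alpha+1)\rho(y),
\]
so $(x,y)$ is suspicious. The degree bound is Lemma~\ref{lem:pack}(i) at the point $s$, with $\lambda=\alpha$ and $i=0$.
\end{proof}

\begin{lemma}\label{lem:suspicious}
Suppose $(P\setminus R,\rho)$ is $m$-thin. Then there are $O(nmk^{q_{\max}})$ suspicious pairs. If $\alpha>2$, then for every $K\ge1$ their number is also
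\[
O\big(nM/K+m^2MK^{q_{\avg}-1}\big).
\]
\end{lemma}

\begin{proof}
Fix $x$, and apply Lemma~\ref{lem:pack}(i) at $p(x)$ with $\lambda=\alpha+1\le\alpha^{q_{\max}}$. There are at most $m(k+1)^{q_{\max}}$ choices of $y$, which proves the first bound.

For the second, write $q=q_{\avg}$ and $b=\alpha/2$. At most $2nM/K$ ordered pairs contain a point that is not $K$-light, so we count only pairs of $K$-light points. By the definition of $q$, at least one of two cases holds.
\begin{itemize}
\item \emph{$b^{q-1}\ge1+2/\alpha$.} A suspicious pair has $\sfd(x,y)\le\rho(x)+\sfd(p(x),y)\le(\alpha+2)\rho(y)$. Since $\alpha+2\le\alpha b^{q-1}$, Lemma~\ref{lem:pack}(ii) at $x$ leaves at most $mk_x(K+1)^{q-1}$ choices of $y$. The sum over $x$ is at most $mM(K+1)^{q-1}$.

\item \emph{$b^{q-1}\ge(\alpha+1)/2$.} This says that $\alpha+1\le\alpha b^{q-2}$. Fix a pivot $v$, and count the pairs with $p(x)=v$. Lemma~\ref{lem:pack}(ii) at $v$ leaves at most $mk_v(K+1)^{q-2}$ choices of $y$. Among the $K$-light points $x\notin R$ with $p(x)=v$, let $x_0$ minimize $\rho$. Each such $x$ has $\sfd(x_0,x)\le2\rho(x)\le\alpha\rho(x)$. So Lemma~\ref{lem:pack}(i) at $x_0$, with $i=0$, leaves at most $1+mK$ choices of $x$. Multiplying and summing over $v$ gives $O(m^2MK^{q-1})$. \qedhere
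\end{itemize}
\end{proof}

\subsection{Matching Lower Bounds}

We use the hidden-pair argument of~\cite{KPW26} in the following form. This section needs only $D=1$; the general case is used in Section~\ref{sec:square}.

\begin{lemma}\label{lem:hidden}
Let $\sfd_0$ be a metric on $P$, let $\Pi$ be a nonempty set of ordered pairs, and partition $P$ into classes of size at most $D$. For each $\pi=(s,t)\in\Pi$, let $\sfd_\pi$ be a metric that differs from $\sfd_0$ only on $\{s,t\}$. Suppose that every $\alpha$-navigable graph for $\sfd_\pi$ has an edge from $s$ into the class of $t$.

Then for every algorithm making at most $|\Pi|/8$ queries, there is $\pi\in\Pi$ such that on input $\sfd_\pi$ it returns an $\alpha$-navigable graph with at most $|\Pi|/(4D)$ edges with probability at most $1/2$.
\end{lemma}

\begin{proof}
Fix the random bits, and let $G_0$ be the output on $\sfd_0$. That run queries the hidden pair for at most $|\Pi|/4$ values of $\pi$. For all other values, the output on $\sfd_\pi$ is also $G_0$. If $G_0$ has at most $|\Pi|/(4D)$ edges, it has the required edge for at most $|\Pi|/4$ values of $\pi$. So the algorithm succeeds on at most half of $\Pi$. Now average over the random bits.
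\end{proof}

In the next two constructions, all nonzero distances are at least $1$ and the hidden pair $(s,t)$ is at distance $\alpha$. Only $t$ itself then covers $t$ for $s$, so the edge $(s,t)$ is forced.

\begin{lemma}\label{lem:query-lb1}
Suppose $c^h<1+1/\alpha$. There is a family as in Lemma~\ref{lem:hidden} on $n=\Theta(B^{h+2})$ points, with $D=1$ and $|\Pi|=\Omega(n^2)$. Each $\sfd_\pi$ has $k=O((h+1)B)$ if $c>\alpha$, and $M=O((h+1)Bn)$ if $c>\alpha/2$.
\end{lemma}

\begin{proof}
The parts are $B$ copies of $T(B,h,c)$ with the truncated metric $\min\{\sfd_T,\alpha+1\}$. In $\sfd_0$, all cross distances equal $\alpha+1$. Let $\Pi$ be the set of all cross pairs, and let $\sfd_\pi$ lower the distance of $\pi$ to $\alpha$. Cross distances lie in $[\alpha,\alpha+1]$, and nonzero distances within a part lie in $[1,\alpha+1]$. Since $\alpha+1\le2\alpha$, Claim~\ref{claim:glue} applies.

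Use Lemma~\ref{lem:tree} inside each part, join every point to all $B$ roots, and join the hidden pair in both directions. A pair at distance $\alpha+1$ is covered by the root of the target's part, because $c^h<(\alpha+1)/\alpha$. Every other pair, apart from the hidden one, lies in one part and keeps its distance $\sfd_T$. It remains covered, because truncation does not increase any distance.
\end{proof}

For average degree with $\alpha>2$, this construction is not always tight. To match Lemma~\ref{lem:suspicious}, we move leaves in different parts to distance $\alpha+2$. Their parents must stay within $\alpha+1$ of the leaves in other parts, so that a pair at distance $\alpha$ can still be hidden. We pay for this by giving the internal nodes higher degree.

\begin{lemma}\label{lem:query-lb2}
Let $\alpha>2$ and $q=q_{\avg}$. For every $B\ge2$, there is a family as in Lemma~\ref{lem:hidden} on $n=\Theta(B^q)$ points, with $D=1$ and $|\Pi|=\Omega(n^2)$, in which each $\sfd_\pi$ has $M=O(Bn)$.
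\end{lemma}

\begin{proof}
Let $h=q-2$. By the definition of $q$, we have $(\alpha/2)^h<\min\{1+2/\alpha,(\alpha+1)/2\}$. So we can choose $c>\alpha/2$ with
\[
c^h<1+2/\alpha\qquad\text{and}\qquad c^{h-1}<1+1/\alpha .
\]
Put $\gamma=\max\{1,\ c^{h-1},\ c^h-1/2\}$. Since $\alpha>2$, we have $\gamma<1+1/\alpha$.

\emph{The metrics.} There are $B$ parts. Each consists of a copy of $T(B,h,c)$ and one \emph{extra point} $z$. The point $z$ is at distance $\gamma$ from the internal nodes and at distance $\gamma+1$ from the leaves. Two tree nodes $x,y$ of the part are at distance
\[
\min\{\sfd_T(x,y),\ \sfd(x,z)+\sfd(z,y)\}.
\]
This is a shortest-path metric, because $\sfd(z,\cdot)$ is $1$-Lipschitz with respect to $\sfd_T$. Since $2c^h\le2\gamma+1$, a pair containing a leaf keeps its distance $\sfd_T$. Any pair that is shortened consists of two internal nodes and has distance $2\gamma$. All nonzero distances in a part lie in $[1,4]$.

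In $\sfd_0$, the cross distance is $\alpha+2$ between two leaves and $\alpha+1$ otherwise. Let $\Pi$ be the set of cross pairs of leaves, and let $\sfd_\pi$ lower the distance of $\pi$ to $\alpha$. We check Claim~\ref{claim:glue}. Both $\alpha+2$ and $4$ are at most $2\alpha$. For distinct $x,x'$ in one part and $y$ in another, $|\sfd(x,y)-\sfd(x',y)|$ is at most $2$ if $x,x'$ are both leaves, and at most $1$ otherwise. In both cases it is at most $\sfd(x,x')$.

\emph{A sparse graph.} Take the following edges:
\begin{itemize}
\item the edges of Lemma~\ref{lem:tree} in each tree, and the hidden pair in both directions;
\item from every point, edges to all $B$ roots and all $B$ extra points;
\item from every non-leaf point, edges to all $B^2$ children of roots, and to the at most $B^2$ grandchildren of the root of its own part;
\item from every extra point, edges to its whole part.
\end{itemize}
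There are $O(n/B)$ non-leaf points, counting the extra points, so there are $O(Bn)$ edges.

Let $s\ne t$ be a pair other than the hidden one. First suppose that they lie in the same part. If one of them is the extra point, then $(s,t)$ is an edge. If their distance is $\sfd_T(s,t)$, then the edges of Lemma~\ref{lem:tree} cover $t$. Otherwise both are internal and $\sfd(s,t)=2\gamma$. If $t$ is the root or a child of the root, then $(s,t)$ is an edge. If not, the grandchild $u$ of the root that is an ancestor of $t$ has $\sfd(u,t)\le c^{h-2}\le\gamma/c<2\gamma/\alpha$.

Now suppose that $s$ and $t$ lie in different parts. We cover $t$ by a point of its own part.
\begin{itemize}
\item If $t$ is not a leaf, the extra point is within $\gamma<(\alpha+1)/\alpha$ of $t$.
\item If $s$ and $t$ are both leaves, the root is within $c^h<(\alpha+2)/\alpha$ of $t$.
\item If $t$ is a leaf and $s$ is not, some child of the root is within $c^{h-1}<(\alpha+1)/\alpha$ of $t$. (For $h=0$, this child is $t$.) \qedhere
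\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
For the algorithm, run $\PivotNav(m)$ for every power of two $m\in[g,n]$. Abandon a run before its second line if it has more than $Cn^2/g$ suspicious pairs, where $C$ is a large constant. Return the best graph among the completed runs and the complete graph. The output is always $\alpha$-navigable. There are $O(\log n)$ runs, and each makes $O(n^2\log^2n/g)$ queries.

Let $\kappa=k$ for max-degree and $\kappa=M/n$ for average degree. Let $\nu=n^{1/q}\le\sqrt n$. If $\kappa\ge\nu/g^2$, the complete graph has ratio at most $g^2n/\nu$, as required. Otherwise, consider the power of two $m$ with
\[
\frac{\nu}{\kappa g}\le m<\frac{2\nu}{\kappa g}.
\]
It lies in $[g,n]$ for $n\geq4$. Condition on the success of Lemma~\ref{lem:pivots} in this run. Since $q\ge2$,
\[
m^2\kappa^q\le(m\kappa)^q=O(n/g^q).
\]
For max-degree, Lemma~\ref{lem:suspicious} gives $O(nm\kappa^q)=O(n^2/g)$ suspicious pairs. For average degree, the same lemma with $K=\kappa g$ gives
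\[
O\big(n^2/g+n\,m^2\kappa^qg^{q-1}\big)=O(n^2/g)
\]
suspicious pairs. So this run is completed. By Lemma~\ref{lem:pivot-correct}, its ratio is at most
\[
\frac{|R|}{\kappa}+m=O\Big(\frac{gn\log n}{\nu}+\nu\Big)=O\big(g\,n^{1-1/q}\log n\big).
\]

For the lower bound, apply Lemma~\ref{lem:hidden} to one of the families above. For some constant $\eta'>0$, an algorithm with $\eta'n^2$ queries cannot return an $\alpha$-navigable graph with at most $\eta'n^2$ edges with probability $2/3$ on every member. It remains to choose a family whose optimum is small.
\begin{itemize}
\item For max-degree, let $h=q_{\max}-2$. Then $\alpha^h<1+1/\alpha$, so Lemma~\ref{lem:query-lb1} applies with some $c>\alpha$. It gives $k=O(B)=O(n^{1/q})$.
\item For average degree with $\alpha>2$, Lemma~\ref{lem:query-lb2} gives $M=O(n^{1+1/q})$.
\item For average degree with $\alpha\le2$, use Lemma~\ref{lem:query-lb1} with $B=2$, growing $h$, and $c=(4/3)^{1/h}$. It gives $M=O(n\log n)$. \qedhere
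\end{itemize}
\end{proof}

\section{Near-Linear Time at the Price of Squaring the Degree}\label{sec:square}

The hard max-degree instances of Section~\ref{sec:query} have optimal degree polynomial in $n$. For smaller $k$, both the ratio and the running time can be much better. For $\beta>1$, let $k_s(\beta)$ denote the least out-degree of $s$ in a $\beta$-navigable graph. The symbols $k_s$ and $k$ still refer to $\alpha$.

\begin{theorem}\label{thm:square}
Fix $\alpha>1$.
\begin{itemize}
\item For every fixed $\beta>\alpha$, there are a constant $C$ and a deterministic algorithm with running time $O(nk^C\log^2n)$ that returns an $\alpha$-navigable graph in which each $s$ has out-degree $O(\log k+\log\log n)\cdot k_s(\beta)$. The algorithm is not given $k$. For $\beta=\alpha^2$, the maximum degree is $O(k^2(\log k+\log\log n))$.
\item There is $\eta>0$ with the following property. Let $B\ge\max\{2,\log_2n\}$ be an integer such that $B^2$ divides $n$. No algorithm making at most $\eta n^2$ queries returns an $\alpha$-navigable graph of average degree at most $\eta B^2$ with probability at least $2/3$ on every $n$-point metric with $k\le B/\eta$.
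\end{itemize}
\end{theorem}

\paragraph{Algorithm Overview.}
We first build a $\Gamma$-navigable graph for a large constant $\Gamma$, by divide and conquer. To merge two halves, each point explores the graph of the other half and keeps only points that are far from those it has already kept. The packing lemma bounds the length of this exploration. The resulting neighborhood of $s$ is small and approximates all of $P$ as seen from $s$. It therefore suffices to solve Set Cover on that neighborhood.

Fix $\Gamma\ge2$, and put $\eps=1/(2\Gamma+1)$ and $F=(k+1)^{\lceil\log_\alpha(4\Gamma+4)\rceil}$.

\begin{algorithm}[H]
\caption{$\Explore(s,Q,H)$}
\KwIn{a $\Gamma$-navigable graph $H$ on a nonempty set $Q\subseteq P$, and a point $s\in P\setminus Q$}
Let $Y$ consist of one arbitrary point of $Q$\;
\While{some $y\in Y$ is unscanned}{
 Mark $y$ as scanned\;
 \ForEach{out-neighbor $z$ of $y$ in $H$}{
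  \lIf{$\sfd(z,Y)>\eps\,\sfd(s,z)$}{add $z$ to $Y$}
 }
}
\Return $Y$\;
\end{algorithm}

\begin{claim}\label{claim:explore}
The returned set satisfies $|Y|\le F$, and $\sfd(t,Y)<\sfd(s,t)/\Gamma$ for all $t\in Q$.
\end{claim}

\begin{proof}
If $z$ is added after $y$, then $\sfd(s,z)<\sfd(y,z)/\eps$. Hence $\sfd(s,y)$ and $\sfd(s,z)$ are both less than $(1+1/\eps)\sfd(y,z)=(2\Gamma+2)\sfd(y,z)$. So $Y$ is $1$-thin with radii $w(t)=\sfd(s,t)/(4\Gamma+4)$, and Lemma~\ref{lem:pack}(i) gives $|Y|\le F$.

Let $t\in Q\setminus Y$, let $y\in Y$ be nearest to $t$, and put $\delta=\sfd(y,t)$. Some out-neighbor $z$ of $y$ has $\sfd(z,t)<\delta/2$. Since $y$ was scanned and $Y$ only grows, $\sfd(z,Y)\le\eps\,\sfd(s,z)$. Therefore
\[
\delta\le\sfd(t,z)+\sfd(z,Y)<\delta/2+\eps\big(\sfd(s,t)+\delta/2\big).
\]
Rearranging gives $\delta<\frac{2\eps}{1-\eps}\sfd(s,t)=\sfd(s,t)/\Gamma$.
\end{proof}

\begin{lemma}\label{lem:merge}
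A $\Gamma$-navigable graph on $P$ with out-degree at most $F\lceil\log_2n\rceil$ can be built deterministically in time $O(nF^3\log^2n)$.
\end{lemma}

\begin{proof}
Split the current set into two halves arbitrarily, and build their graphs recursively. Then join each point $s$ to the output of $\Explore$ on the recursively built graph of the other half. By Claim~\ref{claim:explore}, the union is $\Gamma$-navigable and each degree grows by at most $F$. The bound $F$ holds at every level of the recursion, because Lemma~\ref{lem:pack} is applied in $P$. One call to $\Explore$ scans at most $F$ points, each with $O(F\log n)$ out-neighbors, and spends $O(F)$ time per out-neighbor. There are $O(n\log n)$ calls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
For the algorithm, let $\zeta=(1/\alpha-1/\beta)/2$ and $\Gamma=2/\zeta$. Build the graph of Lemma~\ref{lem:merge}, and let $Y_s$ be the out-neighborhood of $s$. For $u,t\in Y_s$, say that $u$ \emph{serves} $t$ if
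\[
\sfd(u,t)<(1/\beta+\zeta)\,\sfd(s,t).
\]
Use the greedy Set Cover algorithm to choose a subset of $Y_s$ that serves all of $Y_s$, and make it the final out-neighborhood of $s$. Greedy takes $O(|Y_s|^2)$ time and is within a factor $1+\ln|Y_s|$ of optimal~\cite{Joh74}. This factor is $O(\log k+\log\log n)$, and the total time is $O(nF^3\log^2n)$.

We show that the Set Cover optimum is at most $k_s(\beta)$. Replace each point $u$ in a smallest $\beta$-navigable out-neighborhood of $s$ by a point $u'\in Y_s$ with $\sfd(u,u')<\sfd(s,u)/\Gamma$. If $\sfd(u,t)<\sfd(s,t)/\beta$, then $\sfd(s,u)\le2\sfd(s,t)$. So $\sfd(u,u')<\zeta\,\sfd(s,t)$, and $u'$ serves $t$.

Next we check navigability. For $t\ne s$, take $t'\in Y_s$ with $\sfd(t,t')<\sfd(s,t)/\Gamma$, and a chosen point $u$ that serves $t'$. Since $1/\beta+\zeta<1$,
\[
\frac{\sfd(u,t)}{\sfd(s,t)}<\Big(\frac1\beta+\zeta\Big)\Big(1+\frac1\Gamma\Big)+\frac1\Gamma
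\le\frac1\beta+\zeta+\frac2\Gamma=\frac1\alpha .
\]
Finally, by~\eqref{eq:step}, the set $\bigcup_{u\in N(s)}N[u]$ is an $\alpha^2$-navigable out-neighborhood of $s$. Thus $k_s(\alpha^2)\le k(k+1)$, which completes the first part.

For the lower bound, let $D=n/B^2$ and $\delta=1/(\alpha D)$. There are $B$ parts, and each consists of $B$ classes. A class is a set of $D$ points on a line with spacing $\delta$, so its diameter is less than $1/\alpha$. Points in different classes of one part are at distance $1$. In $\sfd_0$, all cross distances equal $\alpha+\delta$. Let $\Pi$ be the set of all cross pairs, and let $\sfd_\pi$ lower the distance of $\pi$ to $\alpha$. Nonzero distances within a part lie in $[\delta,1]$, so these are metrics by Claim~\ref{claim:glue}.

In $\sfd_\pi$, a source covers its own class with $O(\log n)$ edges by Claim~\ref{claim:line}. It covers each other class of its part with one edge. It also covers each other part with one edge, apart from the hidden pair, because $1<(\alpha+\delta)/\alpha$. Joining the hidden pair directly gives $k=O(B)$. On the other hand, for $\pi=(s,t)$, a point that covers $t$ for $s$ is at distance less than $1$ from $t$, so it lies in the class of $t$. Lemma~\ref{lem:hidden} now applies with $|\Pi|\ge n^2/2$. It rules out $n^2/(8D)=nB^2/8$ edges with $n^2/16$ queries.
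\end{proof}

\begin{remark}
We have not optimized the exponent $C$ in Theorem~\ref{thm:square}, which grows as $\alpha\to1$ or $\beta\to\alpha$. The best running time as a function of both $n$ and $k$ remains open. So does the average-degree ratio of \SD{} on Euclidean inputs as a function of $\alpha$, because the metric of Definition~\ref{def:tree} is not Euclidean in general.
\end{remark}

\appendix

\section{Missing Proof from Section~\ref{sec:query}}\label{app:pivots}

\begin{proof}[Proof of Lemma~\ref{lem:pivots}]
For the current pivot set $R$, let $C(u)=\{t\in P:\sfd(u,t)<\sfd(t,R)\}$. These sets only shrink as $R$ grows. We need $|C(u)|\le m$ for all $u\in P$.

Start with $R=\emptyset$ and $W=P$. Perform $\lceil2\log_2n\rceil$ rounds as follows, stopping early if $W$ is empty.
\begin{enumerate}
\item Add to $R$ a sample of $\sigma=\lceil16n/m\rceil$ independent uniform points of $W$. Update $\sfd(t,R)$ for all $t\in P$.
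\item Draw $\tau=\lceil48(n/m)\ln n\rceil$ independent uniform points of $P$. Remove $u$ from $W$ if fewer than $\tau m/(2n)$ of these draws lie in $C(u)$.
\end{enumerate}
Each round takes $O(n(\sigma+\tau))$ time and adds at most $\sigma$ pivots. This gives the bounds on the running time and on $|R|$.

Say that the test of $u$ in Step~2 \emph{errs} if it removes $u$ although $|C(u)|\ge m$, or keeps $u$ although $|C(u)|\le m/4$. By the Chernoff bound, a test errs with probability at most $\exp(-\tau m/(12n))\le n^{-4}$. So with probability $1-O(n^{-2})$, no test errs.

Condition on the state at the start of a round, and fix $t\in P$. A uniform point of $W$ is strictly closer to $t$ than all $\sigma$ new pivots with probability at most $1/(\sigma+1)$, by symmetry among $\sigma+1$ independent draws. Summing over $t$, we find that after Step~1,
\[
\mathbb{E}\sum_{u\in W}|C(u)|\le\frac{n|W|}{\sigma+1}\le\frac{m|W|}{16}.
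\]
Hence the expected number of $u\in W$ with $|C(u)|>m/4$ is at most $|W|/4$. If no test errs, only these points remain in $W$.

Let $Z_i$ equal $|W|$ after round $i$ if no test has erred so far, and $0$ otherwise. We have shown that $\mathbb{E}Z_{i+1}\le\mathbb{E}Z_i/4$, so the final value has expectation at most $n^{-3}$. Thus, with probability $1-O(n^{-2})$, no test errs and $W$ ends empty. In that event, every $u$ had $|C(u)|<m$ when it was removed, and this remains true at the end.
\end{proof}

\end{document}
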